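# Shared or Independent Mixing: Sharp Sample Complexity in Linear Gaussian Causal Mixture Models with Known Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A population can be heterogeneous in several ways at once. Patients may fall into hidden groups that determine the benefit of a drug, and into hidden groups that determine its side effects. Are these the same groups? In the causal mixture models of Mameche, Kalofolias and Vreeken, this asks whether two mechanisms share a latent mixing variable. We determine how many samples the answer requires.

We consider linear Gaussian mechanisms with bounded parameters and no intercepts, on any fixed, known DAG with at least two non-root nodes. Each mixing variable has at most $K$ classes, with probabilities above a sufficiently small constant. Each varying coefficient separates the classes by at least $\epsilon$. For fixed $K\ge2$ and $\epsilon\to0$, the minimax sample size for recovering the mixing structure is
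$$\Theta\big(\epsilon^{-2r(K)}\big),\qquad r(K)=\big\lceil\sqrt{8K+9}\,\big\rceil-3 .$$
The lower bound uses minimal cubature rules to construct coefficients that determine each other, yet have the low-order moments of independent variables. The matching upper bound needs only the causal order.

## 1 Introduction

Suppose that a treatment $X_1$ affects both recovery $X_2$ and a side effect $X_3$, and that both effects vary between unobserved groups of patients. If one trait drives both variations, then a patient's benefit determines their risk. If two independent traits are at work, the benefit says nothing about the risk. The two situations can have the same causal graph and the same mixture of regressions at every node.

Causal mixture models (CMMs) [Mameche et al., 2025] capture this distinction. They allow several independent mixing variables, each with its own set of targets. We call the family of target sets the *mixing structure*. Mameche et al. study the asymptotic recovery of the causal graph, and they recover the mixing structure by comparing class labels computed at individual nodes. How much data this second task needs, by any method, is left open.

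Two answers seem plausible. Shared coefficients with $K$ classes, separated by $\epsilon$, usually have a covariance of order $\epsilon^2$. This suggests $\epsilon^{-4}$ samples for every $K$. Locating the coefficients, on the other hand, can require $\epsilon^{-(4K-2)}$ samples. We show that the true exponent grows like $4\sqrt{2K}$.

| classes $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|
| mixing structure, exact exponent $2r(K)$ | 4 | 6 | 8 | 8 | 10 | 12 | 14 | 52 |
| coefficients, lower bound $4K-2$ | 6 | 10 | 14 | 18 | 22 | 26 | 38 | 398 |

**Contributions.** We work with linear Gaussian CMMs without intercepts, under the boundedness and separation assumptions of Section 2.

1. We prove a lower bound of order $\epsilon^{-2r(K)}$. It holds even if the graph and the regression parameters of every node are given (Theorem 3.3).
2. We prove a matching upper bound for every fixed DAG with known causal order. Several mixing variables may be present, and targets may be ancestors of one another (Theorem 4.2).
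3. We show that no sample bound is polynomial in both $K$ and $1/\epsilon$, even for equally likely classes (Proposition 3.4).
4. We give a two-class example in which comparing most probable labels needs $2^{\Omega(1/\epsilon)}$ samples, although $O(\epsilon^{-4})$ suffice (Proposition 4.3).

All proofs are in the appendices.

## 2 Problem Setting

Let $G$ be a DAG on $X_1,\dots,X_d$, numbered in a causal order. Let $Z_1,Z_2,\dots$ be independent, unobserved categorical variables. Each node $j$ is either unmixed or the target of exactly one of them, denoted $\mathrm{La}_j$. The data follow
$$X_j=\sum_{p\in \mathrm{Pa}_j}\beta_{jp}X_p+U_j,\qquad U_j\sim\mathcal N(0,\sigma_j^2).$$
The noise variables are independent of each other and of the mixing variables. Each $\beta_{jp}$ is a function of $\mathrm{La}_j$, and is constant if $j$ is unmixed. The mixing structure $\mathcal T$ is the unordered family of target sets $\{j:\mathrm{La}_j=Z_i\}$, which we take to be nonempty. We observe $n$ independent copies of $X$.

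**Assumption 2.1 (Boundedness).** We have $|\beta_{jp}|\le1$ and $\sigma_j\in[1/2,2]$. Every mixing variable has between $2$ and $K$ classes, each of probability at least $\gamma>0$.

**Assumption 2.2 (Class Separation).** Every coefficient is either constant or *mixed*. The latter means that its values in any two classes differ by at least $\epsilon\in(0,1]$. Every target has at least one mixed coefficient.

Assumption 2.2 is a coefficient-wise form of the separation used in the experiments of Mameche et al. We write $\mathcal M(G,K,\gamma,\epsilon)$ for the resulting class of models. Constant coefficients may be zero, so a complete DAG $G$ describes the case where only the causal order is known.

Let $n^*(\epsilon)$ be the smallest $n$ for which some estimator returns $\mathcal T$ with probability at least $2/3$ under every model in the class. Similarly, a test *distinguishes* two models if it is correct with probability at least $2/3$ under each.

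**Theorem 2.3 (Sample Complexity of the Mixing Structure).** *For every $K\ge2$ there is a $\gamma_K>0$ with the following property. If $G$ has at least two non-root nodes and $0<\gamma\le\gamma_K$, then for all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-2r(K)}\le n^*(\epsilon)\le C\,\epsilon^{-2r(K)},\qquad r(K)=\big\lceil\sqrt{8K+9}\,\big\rceil-3,$$
*where $c,C>0$ depend only on $d,K,\gamma$.*

The two inequalities are Theorems 3.3 and 4.2.

## 3 Limits of Discovery

In this section, we construct shared mixing that is hard to tell from independent mixing. Gaussian noise hides the high-order moments of small variations in the coefficients. This leads to the following notions.

**Definition 3.1.** A law of $(a,b)$ is *independent up to degree $D$* if $\mathbb E[a^kb^l]=\mathbb E[a^k]\,\mathbb E[b^l]$ whenever $k+l\le D$. A finitely supported law is *tie-free* if no two atoms have the same first coordinate or the same second coordinate.

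Two mixed coefficients with the same mixing variable have a tie-free law, so each determines the other. They can nevertheless look independent. For example, the uniform law on $\pm(1,2),\pm(2,-1)$ is tie-free and independent up to degree $3$. To describe how far this can go, set
$$N(D)=\Big\lfloor\frac{(D+2)(D+4)}8\Big\rfloor .$$
Equivalently, $N(2m)=\binom{m+2}2$ and $N(2m-1)=\binom{m+1}2+\lfloor m/2\rfloor$. Since $N(D)>K$ if and only if $(D+3)^2\ge 8K+9$, we have
$$r(K)=\min\{D\ge0:N(D)>K\}.\tag{1}$$

**Lemma 3.2 (Hidden Sharing).** *For every $D\ge2$ there is a tie-free law with $N(D)$ atoms that is independent up to degree $D$.*

The number $N(D)$ is the classical lower bound on the size of a cubature rule of degree $D$ for a product weight in the plane. The familiar rules attaining it lie on grids, where many nodes share a coordinate, so they violate Assumption 2.2. The point of the lemma is that avoiding all ties costs no additional atom.

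**Theorem 3.3 (Lower Bound).** *Let $K\ge2$, and let $T_1,T_2$ be disjoint nonempty sets of non-root nodes of $G$. There is a $\gamma_K>0$, depending only on $K$, such that the following holds for all sufficiently small $\epsilon$. The class $\mathcal M(G,K,\gamma_K,\epsilon)$ contains two models with mixing structures $\{T_1\cup T_2\}$ and $\{T_1,T_2\}$ for which:*

1. *every node has the same noise variance, class probabilities and class-specific coefficients in both models;*
2. *all edge coefficients lie in $[1/4,3/4]$;*
3. *distinguishing the models requires at least $c\,\epsilon^{-2r(K)}$ samples, where $c=c(d,K)>0$.*

Hence neither a better causal discovery algorithm nor exact node-wise mixture fitting can improve the exponent. The difficulty also does not depend on rare classes, as the next bound shows.

**Proposition 3.4 (No Polynomial Bound).** *Let $G$ have at least two non-root nodes. There are $c,c_0>0$, depending only on $d$, such that for every integer $g\ge1$, with $K=g^2+1$, $\gamma=1/K$ and $\epsilon\le c_0/K^2$,*
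$$n^*(\epsilon)\ge c\,\Big(\frac{2c_0}{K^2\epsilon}\Big)^{2\sqrt K}.$$
*In particular, $n^*(c_0/K^2)\ge c\,4^{\sqrt K}$.*

## 4 Discovering Mixing Structure

We now show that the construction cannot be improved. The first step is a quantitative converse to Lemma 3.2. It must cover coefficients that form clusters at many different scales, because Assumption 2.2 bounds their distances only from below.

**Lemma 4.1 (Visible Sharing).** *Let $(a,b)$ have $K\ge2$ atoms in $[-1,1]^2$, each of probability at least $\gamma$. Suppose that any two atoms differ by at least $\epsilon\in(0,1]$ in both coordinates. Then*
$$\max_{k+l\le r(K)}\big|\mathbb E[a^kb^l]-\mathbb E[a^k]\,\mathbb E[b^l]\big|\ \ge\ c\,\epsilon^{r(K)},\qquad c=c(K,\gamma)>0 .$$

The second step transfers this bound from the coefficients to the data. This is not immediate, since the parents of a target may themselves depend on its mixing variable. We isolate the joint cumulants of two coefficients as leading terms of polynomials that the observed distribution determines stably.

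For a model $M$, let $v(M)$ be the vector of moments of $X$ of total degree at most $4K^d$, and let $\hat v$ be its empirical version. Our estimator $\hat{\mathcal T}$ is a mixing structure that minimises
$$\inf\big\{\|\hat v-v(M)\|_\infty:\ M\in\mathcal M(G,K,\gamma,\epsilon)\text{ has mixing structure }\mathcal T\big\}.$$

**Theorem 4.2 (Upper Bound).** *For every $G$, $K\ge2$ and $\gamma>0$ there are $c,C>0$, depending only on $d,K,\gamma$, such that the following holds. Any two models in $\mathcal M(G,K,\gamma,\epsilon)$ with different mixing structures satisfy*
$$\|v(M)-v(M')\|_\infty\ge c\,\epsilon^{r(K)}.$$
*Consequently, $\hat{\mathcal T}$ is correct with probability at least $2/3$ whenever $n\ge C\epsilon^{-2r(K)}$.*

This sample size is in general too small to locate the coefficients. For $\gamma\le4^{1-K}$, a standard argument shows that estimating the values of one mixed coefficient to within $\epsilon/3$ requires order $\epsilon^{-(4K-2)}$ samples (Appendix D). Passing through individual labels can be far more costly still.

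**Proposition 4.3 (Hard Labels).** *Consider $X_2\leftarrow X_1\to X_3$ with unit noise variances. Let each coefficient equal $1/2$ with probability $2/3$ and $1/2+\epsilon$ otherwise, where $\epsilon\le1/2$. For each sample and each $j\in\{2,3\}$, compute the most probable class of $\mathrm{La}_j$ given $(X_1,X_j)$, using the true parameters. A test that sees only these labels needs at least $2^{1/(2\epsilon)}/6$ samples to distinguish shared from independent mixing.*

## 5 Related Work

**Causal mixtures.** Saeed et al. [2020], Kumar et al. [2024] and Mazaheri et al. [2026] study causal discovery with one global mixing variable. In particular, Kumar et al. obtain polynomial sample bounds for a fixed number of components by estimating those components. Whether two targets have the same or independent mixing variables is a question specific to models with several of them, as in Mameche et al. [2025]. We know of no earlier minimax rate for it.

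**Comparing clusterings.** The closest statistical problem is that of Gao, Bien and Witten [2020], who test whether the clusterings of two data views are independent. They propose a pseudo likelihood ratio test and observe in simulations that hard labels lose power at small separation. Proposition 4.3 quantifies such a loss for CMMs. Gao and Ma [2022] derive detection boundaries for testing whether two samples from two-component Gaussian mixtures have equal label vectors. Our concern is how the exponent depends on $K$ when the classes overlap.

**Moment matching.** Matching moments is the standard route to lower bounds for mixtures [Heinrich and Kahn, 2018; Wu and Yang, 2020], and we follow it in Lemma A.1. Our use of polynomial interpolation in Lemma C.1 also follows Wu and Yang. Balanov et al. [2026] relate weak-signal sample complexity to the first identifying moment order, and show that the resulting lower bound need not be attained uniformly. We compute the relevant order for mixing structure and prove uniform attainment.

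**Cubature.** The bound $N(D)$ is due to Stroud [1971] in even degree and to Möller [1976] in odd degree. Lemma 4.1 is a quantitative version of the underlying rank argument, as stated by Xu [2017, Theorem 3]. Minimal rules for Chebyshev weights go back to Morrow and Patterson [1978], Schmid [1978] and Cools and Schmid [1989]. Our construction uses the established description of such rules by Hankel matrices [Xu, 2017] and commuting extensions [Degani et al., 2005]. We do not claim the rules themselves as new. We derive them in a form that lets us prove the absence of ties. Proposition 3.4 uses a shifted Chebyshev lattice [Cools and Poppe, 2011].

## 6 Conclusion

Under Assumptions 2.1 and 2.2, a shared mixing variable with $K$ classes can imitate independence up to degree $r(K)-1$ and no further. This determines the sample complexity of the mixing structure on every fixed, known graph with at least two non-root nodes.

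**Limitations.** The lower bounds carry over to larger model classes, including those with intercepts or an unknown graph. The upper bound uses a known causal order, the absence of intercepts and coefficient-wise separation. We have not optimised its dependence on $d$, $K$ and $\gamma$, and we make no claim about the running time of the estimator.

## A Preliminaries

This appendix collects the standard tools that we use.

### A.1 Moment Matching

Fix disjoint sets $T_1,T_2$ of non-root nodes. Consider the Gaussian model on $G$ with unit noise variances and with coefficient $1/2+a$ on edges into $T_1$, $1/2+b$ on edges into $T_2$, and $1/2$ on all other edges. Let $f_{a,b}$ be its density. For a law $\nu$ of $(a,b)$, put $f_\nu=\mathbb E_\nu f_{a,b}$.

**Lemma A.1 (Moment Matching).** *There are $\eta_0\in(0,1/4]$ and $c>0$, depending only on $d$, with the following property. Let $\eta\le\eta_0/2$, and let $\nu,\nu'$ be laws on $[-\eta,\eta]^2$ with equal moments up to total degree $D$. Then distinguishing $f_\nu$ from $f_{\nu'}$ requires at least $c(\eta_0/\eta)^{2D+2}$ samples.*

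*Proof.* Write $f_{a,b}(x)=(2\pi)^{-d/2}e^{-R_{a,b}(x)/2}$. The quadratic form $R_{a,b}$ is polynomial in $(a,b)$, and $R_0=R_{0,0}$ is positive definite. Choose $\eta_0$ so that $|R_{a,b}(x)-R_0(x)|\le R_0(x)/5$ for all real $x$ and all complex $a,b$ of modulus at most $\eta_0$. For such $a,b$ we have $|f_{a,b}|\le e^{-2R_0/5}$. If they are real, we also have $f_{a,b}\ge(2\pi)^{-d/2}e^{-3R_0/5}$.

Apply Cauchy's estimate to $z\mapsto f_{za,zb}(x)$. On $[-\eta,\eta]^2$, the part of $f_{a,b}$ that is homogeneous of degree $k$ in $(a,b)$ has modulus at most $(\eta/\eta_0)^ke^{-2R_0/5}$. The parts with $k\le D$ cancel in $f_\nu-f_{\nu'}$. Hence
$$\chi^2:=\int\frac{(f_\nu-f_{\nu'})^2}{f_{\nu'}}\le4(2\pi)^{d/2}\Big(\frac\eta{\eta_0}\Big)^{2D+2}\int e^{-R_0/5}.$$
The total variation distance between $n$ samples is at most $\frac12\sqrt{(1+\chi^2)^n-1}$, which is less than $1/3$ if $n\chi^2\le1/4$. Distinguishing requires distance at least $1/3$. ∎

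### A.2 Commuting Operators

Let $A,B$ be self-adjoint operators on a finite-dimensional real inner product space $\mathcal H$. They commute if and only if
$$\langle Af,Bg\rangle=\langle Bf,Ag\rangle\tag{2}$$
for all $f,g$. Suppose that they commute, and that there is a unit vector $1\in\mathcal H$ such that every vector has the form $f(A,B)1$ for a polynomial $f$. Then every joint eigenspace is spanned by the projection of $1$ onto it. Give each joint eigenvalue the squared norm of this projection as its mass. This defines a law $\nu$ with exactly $\dim\mathcal H$ atoms, and
$$\mathbb E_\nu[fg]=\langle f(A,B)1,\ g(A,B)1\rangle.\tag{3}$$
In particular, $f$ vanishes on all atoms if $f(A,B)1=0$.

### A.3 Cumulants

We write $\kappa_{k,l}(Y,Y')$ for the joint cumulant of $k$ copies of $Y$ and $l$ copies of $Y'$. Moments and cumulants up to a given total order are polynomials in each other. Joint cumulants are multilinear and additive over independent random vectors. From order two onwards, they do not change when constants are added.

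## B Proof of Theorem 3.3

We first construct the law in Lemma 3.2. It will have the same moments up to degree $D$ as the product $\mu$ of two semicircle laws on $[-2,2]$, and will therefore be independent up to degree $D$.

### B.1 Setup

Define polynomials by $u_{-1}=0$, $u_0=1$ and $zu_k(z)=u_{k+1}(z)+u_{k-1}(z)$. The polynomials $u_0,u_1,\dots$ are orthonormal for the semicircle law. By the recurrence, consecutive ones have no common zero. The products
$$\psi_{k,j}=u_{k-j}(a)\,u_j(b),\qquad 0\le j\le k,$$
are orthonormal for $\mu$, whose inner product we use throughout. We set $\psi_{k,j}=0$ for other $j$. Let $V_k$ be the span of $\psi_{k,0},\dots,\psi_{k,k}$. Then $\mathcal P_k=V_0\oplus\dots\oplus V_k$ is the space of polynomials of degree at most $k$, and
$$a\,\psi_{k,j}=\psi_{k+1,j}+\psi_{k-1,j},\qquad b\,\psi_{k,j}=\psi_{k+1,j+1}+\psi_{k-1,j-1}.\tag{4}$$

Fix $t\in(0,1)$ and expand
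$$w(\zeta)=\frac{\zeta-t}{1-t\zeta}=\sum_kw_k\zeta^k .$$
Thus $w_k=0$ for $k<0$, $w_0=-t$, and $w_k=(1-t^2)t^{k-1}$ for $k\ge1$. From $w(\zeta)w(1/\zeta)=1$ and from the definition of $w$,
$$\sum_kw_kw_{k+l}=\mathbf 1[l=0],\qquad w_k-tw_{k-1}=\mathbf 1[k=1]-t\,\mathbf 1[k=0].\tag{5}$$

Let $m=\lceil D/2\rceil$. We will show that every atom of our law satisfies
$$\big(u_m(b),\,u_{m+1}(b),\,u_{m+2}(b)\big)=\pm\big(t^{-1}u_{q-1}(a),\,u_q(a),\,t\,u_{q+1}(a)\big),\tag{6}$$
where the sign and the index $q$ depend only on $D$.

**Identity (6) rules out ties.** Suppose that the middle entries vanish at an atom. The recurrence then gives $u_{m+2}(b)=-u_m(b)$ and $u_{q+1}(a)=-u_{q-1}(a)$. With (6), this yields $u_m(b)=t^2u_m(b)$, so $u_m(b)=u_{m+1}(b)=0$, which is impossible. Hence, at every atom,
$$b=\frac{u_m(b)+u_{m+2}(b)}{u_{m+1}(b)},\qquad a=\frac{u_{q-1}(a)+u_{q+1}(a)}{u_q(a)}.$$
By (6), the first fraction is a function of $a$ and the second is a function of $b$. So each coordinate of an atom determines the other.

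### B.2 Even Degree

Let $D=2m$ and $\mathcal H=\mathcal P_m$, which has dimension $N(D)$. Define $\pi:\mathcal P_{m+1}\to\mathcal P_m$ to be the identity on $\mathcal P_m$, with
$$\pi\psi_{m+1,j}=\sum_{i=0}^mw_{i+j-m}\,\psi_{m,i}.$$
Put $Af=\pi(af)$ and $Bf=\pi(bf)$. Each operator is the orthogonal compression of a multiplication operator, plus a symmetric block on $V_m$. These blocks are $(w_{i+j-m})$ and $(w_{i+j+1-m})$. Hence $A$ and $B$ are self-adjoint.

**Commutation.** For $f\in\mathcal P_{m-1}$ we have $ABf=\pi(abf)=BAf$. It remains to check (2) on $V_m\times V_m$. Subtracting the terms with $i>m$ and $i<0$ from the first identity in (5) gives, for $0\le j,k\le m+1$,
$$\sum_{i=0}^mw_{i+j-m}w_{i+k-m}=\mathbf 1[j=k]+h_{j+k},\qquad h_l=-(1-t^2)t^l-t^2\,\mathbf 1[l=2m+2].$$
By (4), it follows that
$$\langle A\psi_{m,j},B\psi_{m,k}\rangle=\langle a\psi_{m,j},b\psi_{m,k}\rangle+h_{j+k+1}.$$
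This is symmetric in $j,k$, so $A$ and $B$ commute.

**Moments.** We have $f(A,B)1=\pi f$ for $f\in\mathcal P_{m+1}$. Section A.2 therefore gives a law with $N(D)$ atoms. By (3), it agrees with $\mu$ up to degree $2m$.

**Identity (6).** On the atoms, $\psi_{m+1,j}=\pi\psi_{m+1,j}$. The second identity in (5) turns this into
$$\psi_{m+1,j}-t\psi_{m+1,j-1}=\psi_{m,m+1-j}-t\psi_{m,m-j}.$$
The cases $j=0$, $j=m+1$ and $j=1$ read
$$\begin{aligned}u_{m+1}(a)&=-tu_m(b),\\ u_{m+1}(b)&=u_m(a)+ta\,u_m(b),\\ b\,u_m(a)-u_m(b)&=tu_{m+1}(a)-ta\,u_{m-1}(b).\end{aligned}$$
The first two give $u_{m+1}(b)=u_m(a)-au_{m+1}(a)=-u_{m+2}(a)$. Using the second and third as well,
$$\begin{aligned}u_{m+2}(b)&=b\,u_m(a)-u_m(b)+tab\,u_m(b)\\&=tu_{m+1}(a)+ta\,u_{m+1}(b)=-tu_{m+3}(a).\end{aligned}$$
This is (6) with $q=m+2$ and the minus sign.

### B.3 Odd Degree

Let $D=2m-1$ with $m\ge2$. Identify $f=\sum_jf_j\psi_{m,j}\in V_m$ with $f(\zeta)=\sum_jf_j\zeta^j$. Define a symmetric operator $H$ on $V_m$ by
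$$H_{ij}=h_{i+j},\qquad h_l=-\sum_{k\equiv l-m\ (\mathrm{mod}\ m+1)}w_k .$$
Equivalently, $(Hf)(\zeta)=-w(\zeta)\zeta^mf(1/\zeta)$ whenever $\zeta^{m+1}=1$. It follows that $H^2=I$.

Let $W$ be the fixed space of $H$. We claim that $f\in W$ if and only if, as a polynomial,
$$(1-t\zeta)f(\zeta)+(\zeta-t)\zeta^mf(1/\zeta)=0.\tag{7}$$
Indeed, $Hf=f$ says that the left side is a constant multiple of $\zeta^{m+1}-1$. Its coefficients at $\zeta^0$ and $\zeta^{m+1}$ both equal $f_0-tf_m$, so that multiple is zero.

Equation (7) forces $f(t)=0$. Its solutions are thus the polynomials $(\zeta-t)g(\zeta)$ with $\deg g\le m-1$ and $g(\zeta)=-\zeta^{m-1}g(1/\zeta)$. Hence $\dim W=\lfloor m/2\rfloor$. For $f,g\in W$, equation (7) also gives $f(\zeta)g(1/\zeta)=f(1/\zeta)g(\zeta)$. Comparing coefficients of $\zeta$,
$$\sum_{j<m}f_{j+1}g_j=\sum_{j<m}f_jg_{j+1}.\tag{8}$$

Set $\mathcal H=\mathcal P_{m-1}\oplus W$, which has dimension $N(D)$. Let $\rho$ be the identity on $\mathcal P_{m-1}$, equal to $(I+H)/\sqrt2$ on $V_m$, and zero on $V_k$ for $k>m$. Then $\rho$ is self-adjoint with range $\mathcal H$, and $\rho^2=I+H$ on $V_m$. Define self-adjoint operators on $\mathcal H$ by $Af=\rho(a\,\rho f)$ and $Bf=\rho(b\,\rho f)$.

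**Commutation.** We check (2) in four cases.

- For $f\in\mathcal P_{m-2}$, we have $ABf=\rho(abf)=BAf$.
- For $f=\psi_{m-1,j}$ and $g=\psi_{m-1,k}$, both sides equal $\langle af,bg\rangle+h_{j+k+1}$.
- For $f\in V_{m-1}$ and $g\in W$, both sides vanish, because $Af,Bf\in V_{m-2}\oplus V_m$ and $Ag,Bg\in V_{m-1}$.
- For $f,g\in W$, the sides are $2\sum_{j<m}f_jg_{j+1}$ and $2\sum_{j<m}f_{j+1}g_j$, which agree by (8).

**Moments.** We have $f(A,B)1=\rho f$ for $f\in\mathcal P_m$, so Section A.2 gives a law $\nu$ with $N(D)$ atoms. For $f\in\mathcal P_m$ and $g\in\mathcal P_{m-1}$, equation (3) gives $\mathbb E_\nu[fg]=\langle\rho f,g\rangle=\langle f,g\rangle$. Thus $\nu$ agrees with $\mu$ up to degree $2m-1$.

**Identity (6).** Every element of $V_m$ orthogonal to $W$ vanishes on the atoms. At each atom, the vector $(\psi_{m,j}(a,b))_j$ therefore lies in $W$. The coefficients of $\zeta^0$ and $\zeta^1$ in (7) give
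$$u_m(a)=tu_m(b),\qquad b\,u_{m-1}(a)-tu_m(a)+u_m(b)-ta\,u_{m-1}(b)=0.\tag{9}$$
Next, by (4) and the recurrence,
$$\begin{aligned}u_{m+1}(A)1&=\rho\big(a(I+H)\psi_{m,0}\big)-\psi_{m-1,0}=\sum_{j<m}h_j\,\psi_{m-1,j},\\ u_{m+1}(B)1&=\rho\big(b(I+H)\psi_{m,m}\big)-\psi_{m-1,m-1}=\sum_{j<m}h_{j+m+1}\,\psi_{m-1,j}.\end{aligned}$$
Since $h$ has period $m+1$, we obtain $u_{m+1}(a)=u_{m+1}(b)$ on the atoms. Hence
$$tu_{m+2}(a)-u_{m+2}(b)=ta\,u_{m+1}(b)-tu_m(a)-b\,u_{m+1}(a)+u_m(b).$$
Expanding both terms $u_{m+1}$ by the recurrence and applying (9) shows that the right side is zero. This is (6) with $q=m+1$ and the plus sign, and completes the proof of Lemma 3.2. ∎

### B.4 The Two Models

Let $D=r(K)-1$. For $K\ge3$, take the law of Lemma 3.2, which has $N(D)\le K$ atoms by (1). For $K=2$ we have $D=1$, and we take the uniform law on $\pm(1,1)$. Let $\gamma_K$ be the smallest mass of an atom.

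Rescale this law so that the smallest gap between atoms, in either coordinate, equals $\epsilon$. The resulting law $\nu$ is supported in $[-C_K\epsilon,C_K\epsilon]^2$ for some $C_K$. Let $\nu'$ be the product of its marginals.

For $C_K\epsilon\le\eta_0/2$, both $f_\nu$ and $f_{\nu'}$ come from models in $\mathcal M(G,K,\gamma_K,\epsilon)$. In the first, one mixing variable selects an atom of $\nu$. In the second, two independent mixing variables select $a$ and $b$. Claims 1 and 2 hold by construction. Since $\nu$ and $\nu'$ have equal moments up to degree $r(K)-1$, Lemma A.1 gives claim 3. ∎

## C Proof of Theorem 4.2

In this appendix, $r=r(K)$. Constants depend only on $d,K,\gamma$, and in Section C.1 only on $K,\gamma$.

### C.1 Proof of Lemma 4.1

Let $\nu$ be the law of $(a,b)$, let $\mu$ be the product of its marginals, and let $\delta$ be the maximum in the lemma. Centring $a$ and $b$ changes $\delta$ by at most a constant factor, so assume that both have mean zero. Let $s$ be the largest absolute coordinate of an atom, so that $\epsilon/2\le s\le2$. We assume $\delta\le\theta\epsilon^r$ and derive a contradiction for a sufficiently small constant $\theta\le1$.

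**Orthogonal polynomials.** Let $P_0,\dots,P_{K-1}$ and $Q_0,\dots,Q_{K-1}$ be the monic orthogonal polynomials of $a$ and of $b$. Put $\alpha_i=\|P_i\|/\|P_{i-1}\|$ and $\alpha_i'=\|Q_i\|/\|Q_{i-1}\|$, with $L^2$ norms. We claim that
$$\alpha_i,\alpha_i'\ge c\epsilon\quad(1\le i<K),\qquad \alpha_1\alpha_1'\ge cs\epsilon.\tag{10}$$

Compress multiplication by $a$ to the span of $P_i,\dots,P_{K-1}$, and take a unit eigenvector $f$ with eigenvalue $z$. Then $\mathbb Ef=0$, and the three-term recurrence gives $\|(a-z)f\|\le\alpha_i$. Let $a_0$ be a value of $a$ nearest to $z$. All other values are at distance at least $\epsilon/2$ from $z$, so
$$\tau:=\|f\,\mathbf 1[a\ne a_0]\|\le2\alpha_i/\epsilon .$$
From $\mathbb Ef=0$ we get $\Pr(a=a_0)|f(a_0)|\le\tau$. Hence $1=\mathbb Ef^2\le(1+1/\gamma)\tau^2$, and $\alpha_i\ge c\epsilon$. The same argument applies to $\alpha_i'$. Finally, one of $\alpha_1^2=\mathbb Ea^2$ and $\alpha_1'^2=\mathbb Eb^2$ is at least $\gamma s^2$. This proves (10).

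Let $m=\lceil r/2\rceil$. Since $N(2K-2)=\binom{K+1}2>K$, we have $m\le K-1$. The polynomials
$$\Phi_{k,j}=P_{k-j}(a)\,Q_j(b),\qquad0\le j\le k\le m,$$
are orthogonal under $\mu$, with squared norms at least $c\epsilon^{2k}$. All roots of $P_i$ and $Q_i$ lie in $[-s,s]$. Thus $\Phi_{k,j}$ equals $a^{k-j}b^j$ plus terms of lower degree with coefficients $O(s)$. Let $\Gamma$ be the Gram matrix of these polynomials under $\nu$. Its rank is at most $K$.

**Even $r=2m$.** Each entry of $\Gamma$ differs by $O(\delta)$ from its value under $\mu$. For small $\theta$, the matrix $\Gamma$ is therefore positive definite. Its size is $N(r)>K$, a contradiction.

**Odd $r=2m-1$.** Here $m\ge2$. For small $\theta$, the block of $\Gamma$ indexed by degrees below $m$ has smallest eigenvalue at least $c\epsilon^{2m-2}$. The entries between degree $m$ and lower degrees are $O(\delta)$. The remaining entries are
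$$\mathbb E_\nu[\Phi_{m,j}\Phi_{m,k}]=\lambda_j\mathbf 1[j=k]+e_{j+k}+O(s\delta),\tag{11}$$
where $\lambda_j=\|P_{m-j}\|^2\|Q_j\|^2$ and $e_l=(\mathbb E_\nu-\mathbb E_\mu)[a^{2m-l}b^l]$.

Let $S$ be the Schur complement of the lower-degree block. The correction to (11) is $O(\delta^2\epsilon^{2-2m})=O(\epsilon\delta)=O(s\delta)$, so the entries of $S$ also have the form (11). Put $h=\lfloor m/2\rfloor$. Since $N(r)>K$,
$$\operatorname{rank}S\le K-\binom{m+1}2<h .$$
Consequently, the $2h\times2h$ matrix
$$\Omega_{jk}=S_{j+1,k}-S_{j,k+1},\qquad0\le j,k<2h,$$
is singular, being the difference of two submatrices of $S$.

The terms $e_l$ cancel in $\Omega$. Hence $\Omega=\Omega^0+O(s\delta)$, where the only nonzero entries of $\Omega^0$ are $\Omega^0_{j-1,j}=-\Omega^0_{j,j-1}=\lambda_j$ for $1\le j<2h$. A linear system with matrix $\Omega^0$ is solved by forward substitution in the even rows and backward substitution in the odd rows. This shows that $\Omega^0$ is invertible, and that every nonzero entry of its inverse is, up to sign, the reciprocal of
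$$\frac{\lambda_p\lambda_{p+2}\cdots\lambda_q}{\lambda_{p+1}\lambda_{p+3}\cdots\lambda_{q-1}}=(\alpha_1\cdots\alpha_{m-q})^2\,(\alpha_1'\cdots\alpha_p')^2\prod_{\substack{p<i<q\\ i\text{ even}}}(\alpha_{m-i+1}\,\alpha_{i+1}')^2$$
for some odd $p,q$ with $1\le p\le q\le m-1$.

The right side is a product of exactly $m$ factors of the form $\alpha_i^2$ or $\alpha_i'^2$, among them $\alpha_1^2$ and $\alpha_1'^2$. By (10), it is at least $cs^2\epsilon^{2m-2}\ge cs\epsilon^r/2$. Therefore
$$\|(\Omega^0)^{-1}\|\,\|\Omega-\Omega^0\|\le C\theta .$$
For small $\theta$, this makes $\Omega$ invertible, a contradiction. ∎

### C.2 From Observations to Coefficients

Fix two models $M,M'$ in the class, and now let $\delta=\|v(M)-v(M')\|_\infty$. Let $p_j$ and $p_j'$ be their densities of $(X_1,\dots,X_j)$.

**Lemma C.1 (Moments Control Densities).** *Every partial derivative of $p_j-p_j'$ of order at most $2r$, including order zero, is bounded in absolute value by $C\delta$.*

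*Proof.* Both densities are mixtures of at most $L=K^d$ centred Gaussians. By Assumption 2.1, all covariance eigenvalues lie in a fixed interval $[c,C]$.

Fix a unit vector $\omega$. In each model, $\omega^\top X_{1:j}$ is a mixture of laws $\mathcal N(0,\lambda)$, where $\lambda$ takes at most $L$ values. Its moment of order $2k$ is $(2k-1)!!\,\mathbb E\lambda^k$. Hence the values of $\mathbb E\lambda^k$ in the two models differ by $O(\delta)$ for $k<2L$.

Interpolate $\lambda\mapsto e^{-\tau^2\lambda/2}$ at the at most $2L$ distinct values that occur in either model. Each divided difference is a derivative at a point of $[c,C]$, divided by a factorial. By Newton's formula, the interpolating polynomial has coefficients of size at most $C(1+\tau^2)^{2L}e^{-c\tau^2}$. The two characteristic functions at $\tau\omega$ thus differ by at most $C\delta(1+\tau^2)^{2L}e^{-c\tau^2}$. Fourier inversion gives the claim. ∎

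Fix $j\ge2$. For $x\in\mathbb R^{j-1}$ and $T\subseteq\{1,\dots,j-1\}$, define the random polynomials
$$F(x)=\sum_p\beta_{jp}x_p,\qquad R_T(x)=\sum_{i\in T}\sigma_i^{-2}\Big(x_i-\sum_p\beta_{ip}x_p\Big)^2,\qquad R=R_{\{1,\dots,j-1\}}.$$
Their randomness comes from the mixing variables alone.

**Lemma C.2 (Observable Cumulants).** *For $1\le k+l\le r$, the coefficients of the polynomial $x\mapsto\kappa_{k,l}(R(x),F(x))$ differ by at most $C\delta$ between $M$ and $M'$.*

*Proof.* Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The noise variances do not depend on the classes, so $p_i(0)=\prod_{h\le i}(2\pi\sigma_h^2)^{-1/2}$ and
$$p_j(x,y)=p_{j-1}(0)\ \mathbb E\big[e^{-R(x)/2}\,\phi_{\sigma_j}(y-F(x))\big].$$
By Lemma C.1, the values $p_i(0)$, and hence the $\sigma_i$, differ by $O(\delta)$ between the models. The part of the Taylor expansion of $p_j$ that is homogeneous of degree $e\le2r$ in $x$ is
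$$p_{j-1}(0)\sum_{2k+l=e}\frac{(-1)^{k+l}}{2^k\,k!\,l!}\ \mathbb E\big[R(x)^kF(x)^l\big]\ \phi_{\sigma_j}^{(l)}(y).$$
By Lemma C.1 again, its coefficients differ by $O(\delta)$, uniformly in $y$.

Replacing $p'_{j-1}(0)$ and $\phi_{\sigma_j'}$ by $p_{j-1}(0)$ and $\phi_{\sigma_j}$ in the expression for $M'$ costs another $O(\delta)$. The functions $\phi_\sigma^{(l)}$ with $l\le2r$ are linearly independent. By compactness, the supremum norm of a linear combination bounds its coefficients, up to a constant that is uniform over $\sigma\in[1/2,2]$. So the coefficients of each $\mathbb E[R^kF^l]$ with $k+l\le r$ differ by $O(\delta)$. These coefficients are bounded, and cumulants are polynomials in the moments. ∎

### C.3 Separating Two Mixing Structures

Suppose that $M$ and $M'$ have different mixing structures. We show that $\delta\ge c\epsilon^r$.

**Different mixed coefficients.** The coefficient of $x_p^2$ in $\kappa_{0,2}(R,F)$ is $\operatorname{Var}\beta_{jp}$. This is zero for a constant coefficient and at least $\gamma^2\epsilon^2$ for a mixed one. If the models disagree on which coefficients are mixed, Lemma C.2 gives $\delta\ge c\epsilon^2\ge c\epsilon^r$. We may therefore assume that they agree. Their mixing structures are then different partitions of the same set of targets.

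**The first disagreement.** For a target $j$, let $T$ and $T'$ be the sets of earlier targets that share its mixing variable in $M$ and in $M'$. Choose the smallest $j$ with $T\ne T'$. The two partitions agree on the nodes before $j$, and each of $T,T'$ is either empty or a block of this common partition. Hence $T$ and $T'$ are disjoint. Let $i=\max(T\cup T')$. After exchanging the models if necessary, $i\in T$, and all elements of $T'$ are smaller than $i$.

Let $k,l\ge1$ with $k+l\le r$. In $M$, the polynomial $R-R_T$ is independent of $(R_T,F)$. By Section A.3,
$$\kappa_{k,l}(R,F)=\kappa_{k,l}\big(R_T-\mathbb ER_T,\ F-\mathbb EF\big).\tag{12}$$
The same holds in $M'$ with $T'$ in place of $T$.

**Leading monomials.** Order monomials lexicographically, with variables of larger index taking precedence. Let $p$ and $q$ be the largest indices for which $\beta_{ip}$ and $\beta_{jq}$ are mixed.

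- In both models, the largest monomial of $F-\mathbb EF$ is $x_q$, with coefficient $\beta_{jq}-\mathbb E\beta_{jq}$.
- In $M$, the largest monomial of $R_T-\mathbb ER_T$ is $x_ix_p$, with coefficient $-2\sigma_i^{-2}(\beta_{ip}-\mathbb E\beta_{ip})$.
- In $M'$, the polynomial $R_{T'}$ involves only variables of index below $i$. All its monomials are smaller than $x_ix_p$.

Expand (12) by multilinearity. Since the order respects multiplication, the coefficient of $(x_ix_p)^kx_q^l$ is
$$(-2\sigma_i^{-2})^k\,\kappa_{k,l}(\beta_{ip},\beta_{jq})\ \text{ in }M,\qquad 0\ \text{ in }M'.$$
By Lemma C.2, all these mixed cumulants of $(\beta_{ip},\beta_{jq})$ in $M$ are $O(\delta)$.

The product of the marginal laws of $\beta_{ip}$ and $\beta_{jq}$ has the same pure cumulants as their joint law, and its mixed cumulants vanish. The moments of the two laws up to degree $r$ therefore differ by $O(\delta)$. But in $M$, both coefficients are mixed and depend on the same variable, which has $K'\le K$ classes. Lemma 4.1 and $r(K')\le r$ give
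$$\delta\ge c\,\epsilon^{r(K')}\ge c\,\epsilon^r .$$

**The estimator.** Let $\Delta=c\epsilon^r$ be this separation. By the triangle inequality, $\hat{\mathcal T}$ is correct whenever $\|\hat v-v(M)\|_\infty<\Delta/2$. The vector $\hat v$ has a bounded number of entries, each unbiased with variance at most $C/n$. By Chebyshev's inequality, the error probability is at most $C/(n\Delta^2)$. This is at most $1/3$ once $n$ exceeds a constant times $\epsilon^{-2r}$. ∎

## D Remaining Proofs

**Proof of Proposition 3.4.** Let $Z$ be uniform on the integers modulo $K=g^2+1$, and put
$$a=\cos\frac{2\pi(Z+1/4)}K,\qquad b=\cos\frac{2\pi(gZ+1/4)}K .$$
Since $g$ and $K$ are coprime, each coordinate runs once through the values $\cos\frac{(2i-1)\pi}{2K}$, $1\le i\le K$. The smallest gap between these is $2\sin\frac\pi K\sin\frac\pi{2K}\ge4/K^2$.

Let $k+l\le g$, and expand the cosines in $a^kb^l$ into exponentials. Each term is a multiple of $\exp(2\pi\mathrm i(p+gq)Z/K)$ with $|p|+|q|\le g$. We have $|p+gq|\le g^2<K$, and $p+gq=0$ forces $p=q=0$. So only the terms with $p=q=0$ have nonzero mean, exactly as for the cosines of two independent uniform angles. Hence $(a,b)$ is independent up to degree $g$.

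Scale this law by $\eta=K^2\epsilon/4$ and compare it with the product of its marginals, as in Section B.4. With $c_0=2\eta_0$, Lemma A.1 gives the lower bound $c\,(2c_0/(K^2\epsilon))^{2g+2}$. The claim follows from $g+1\ge\sqrt K$. ∎

**Proof of Proposition 4.3.** The class of probability $1/3$ can be selected at node $j$ only if
$$\epsilon X_1(X_j-X_1/2)-\epsilon^2X_1^2/2\ge\log2 .$$
The left side is at most $\epsilon|X_1U_j|+\epsilon^2X_1^2/2\le\epsilon(X_1^2+U_j^2)$. Since $X_1^2+U_j^2$ is chi-squared with two degrees of freedom, this event has probability at most $2^{-1/(2\epsilon)}$. In both models, all $2n$ labels therefore equal the majority class with probability at least $1-2n\,2^{-1/(2\epsilon)}$. The two laws of the labels have total variation distance at most $2n\,2^{-1/(2\epsilon)}$, and distinguishing them requires this to be at least $1/3$. ∎

**The comparison with coefficient estimation.** Take $b=0$, and give $a=k\epsilon$ the mass $4^{1-K}\binom{2K-1}k$ for $0\le k<2K$. Restricting to even $k$ and to odd $k$ defines two laws with $K$ atoms each. Their moments agree up to degree $2K-2$, because a finite difference of order $2K-1$ annihilates polynomials of lower degree. Their supports are at Hausdorff distance $\epsilon$, so an estimate of the support to within $\epsilon/3$ distinguishes them. For small $\epsilon$, Lemma A.1 shows that this requires at least $c\,\epsilon^{-(4K-2)}$ samples, with $c=c(d,K)>0$.
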